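# Exact Correspondence-Free Alignment of Planar Point Sets under Smooth or Stiff Warps

Claude

*Autonomous unpublished manuscript*

*A Preprint, January 2027*

## Abstract

Non-rigid alignment minimizes a squared matching error and a kernel penalty over a bijection, a similarity and a displacement field. We solve it globally for two planar $n$-point sets in three regimes. Let $\Delta$ bound the ratio of root-mean-square radius to smallest distance in each set. For a fixed smooth kernel, bounded domain and stiffness, $(n\Delta)^{\mathcal O(1)}$ linear assignments suffice, provided some optimal warp shrinks no distance by more than a fixed factor. Without this proviso, the count is quasi-polynomial in $n\Delta$ for a fixed Gaussian kernel and polynomial for kernels of fixed rank. For any rational kernel matrix whose stiffness exceeds an explicit threshold, the time is polynomial in the input length, with no condition on $\Delta$ or on the optimum. This last problem becomes NP-hard when rotation and scale are prescribed. The proofs rest on a planar inequality that bounds the response of the matching cost to deformations by its response to rotation.

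## 1 Introduction

Contours, cell positions and landmarks often differ by a deformation as well as a pose. Standard methods estimate the correspondences together with a regularized warp [2,11] and return local solutions. Global methods search the warp parameters by branch-and-bound [10], without a polynomial guarantee.

Bhattacharjee, Campbell and Shome recently settled the rigid planar case with Rubix [1]. Some $n(n-1)$ matchings contain an optimum for every rotation, and assignment queries enumerate them. Enumeration fails for warps, where exponentially many matchings can be optimal for some displacement (Section 8).

We use rotation in a different way. Where two planar matchings tie, every motion that turns all point pairs counterclockwise breaks the tie in favor of the same matching. A small deformation lies between two rotations in this sense, so its effect is bounded by theirs. At a global optimum, no rotation improves the fit, and the effect of rotations is second order. The optimum is therefore well conditioned against every deformation, even when the rest of the landscape is not.

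**Contributions.** (i) We extend the $n(n-1)$ bound to non-rigid motions in which every pair turns monotonically through one revolution, and prove that rotation dominates deformation (Section 5). (ii) For every kernel, a warp within $(n\Delta)^{-\mathcal O(1)}$ of an optimal warp determines the optimal matching exactly. This gives exact algorithms for Gaussian and low-rank kernels (Section 6.1). (iii) If the optimal warp does not collapse distances, a smooth kernel leaves only boundedly many modes to search; alternation finds the others (Section 6.2). (iv) For sufficiently stiff warps, the search is polynomial in the bit length (Section 7). (v) The problem is NP-hard for general kernels, and for stiff kernels at a prescribed rotation and scale (Section 8). Theorem 2 states the guarantees with their assumptions.

## 2 Related Work

**Non-rigid registration.** TPS-RPM [2] anneals soft correspondences, and coherent point drift [11] combines a mixture likelihood with a Gaussian kernel penalty. We retain the kernel penalty and require a bijection. APM [10] eliminates a parametric transformation and minimizes the resulting concave function by branch-and-bound. Shortest paths give global elastic matchings of an ordered curve [8]. To our knowledge, no exact polynomial guarantee was known for unordered point sets with an unbounded number of deformation modes.

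**Low-dimensional alignment.** Zikan [15] introduced the rotation sweep, and Rubix [1] bounded the number of its matchings. We use the phase function and braid lemma of [1], as well as its observation that transition cycles are simple polygons. Soubrier et al. [12] approximate Gromov–Wasserstein objectives through projections of fixed dimension.

**Planarity and stability.** Counterclockwise cycles order planar flows [6], and Green's theorem isolates matchings in planar bipartite graphs [13]. Our transition lemma is a geometric relative of both facts. It yields increasing differences in the sense of Topkis [14]. Stability estimates for transport usually assume a regular marginal [3] and can fail otherwise [9]. Here optimal alignment takes the place of regularity.

## 3 Notation and Preliminaries

**Configurations.** We identify the plane with $\mathbb C$ and write $a\cdot b=\Re(\bar ab)$. For $u,v\in\mathbb C^n$, set
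$$(u,v)=\frac1n\sum_i\bar u_iv_i,\qquad \langle u,v\rangle=\Re(u,v),\qquad \|u\|^2=(u,u).$$
If $u$ has distinct entries, define
$$\operatorname{Lip}_u(g)=\max_{i\ne j}\frac{|g_i-g_j|}{|u_i-u_j|}.$$

**Matchings and assignment.** Fix a target $y\in\mathbb C^n$ and write $y_\sigma=(y_{\sigma(i)})_i$ for $\sigma\in S_n$. Put
$$V(u)=\max_\sigma\langle u,y_\sigma\rangle,\qquad h(u)=\max_\sigma|(u,y_\sigma)|.$$
A matching *supports* $u$ if it attains $V(u)$. An *assignment query* returns one in $\mathcal O(n^3)$ operations, with arbitrary tie-breaking. The function $V$ is convex and positively homogeneous, and $V(cu)\le|c|h(u)$ for $c\in\mathbb C$.

## 4 Problem Formulation

### 4.1 Planar Non-Rigid Alignment

Let $x\in\mathbb C^n$ have distinct entries, and let $y$ be nonconstant. Given a real positive semidefinite matrix $K$ and a stiffness $\lambda\ge0$, we minimize the energy
$$\frac1n\sum_i\big|wx_i+t+(K\alpha)_i-y_{\sigma(i)}\big|^2+\lambda\,\alpha^*K\alpha\tag{1}$$
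over $\sigma\in S_n$, $w,t\in\mathbb C$ and $\alpha\in\mathbb C^n$. Taking $K=0$ gives similarity alignment. Taking $K_{ij}=x_i\cdot x_j$ and $\lambda=0$ gives affine alignment.

With $K$ fixed, translating or scaling either set preserves the optimal matchings. We therefore center both sets and assume $\|x\|=\|y\|=1$. All hypotheses below refer to these coordinates.

### 4.2 Fitted Warps

The best translation centers the warped set. Let $\mathcal U$ be the complex space of centered vectors $u=wx+t\mathbf 1+K\alpha$, which we call *warps*. Let $\mathcal P(u)$ be the least penalty $\lambda\alpha^*K\alpha$ among the representations of $u$. Then
$$\|u\|_E^2=\|u\|^2+\mathcal P(u)$$
defines a Hermitian inner product $[\cdot,\cdot]$ on $\mathcal U$. Since $\mathcal P(x)=0$, we have $\|x\|_E=1$ and $[x,u]=(x,u)$.

The *fit* of $\sigma$ is the warp $c_\sigma$ satisfying $[u,c_\sigma]=(u,y_\sigma)$ for all $u\in\mathcal U$. Set $R=\max_\sigma\|c_\sigma\|_E$ and
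$$F(u)=2V(u)-\|u\|_E^2=\max_\sigma\big(\|c_\sigma\|_E^2-\|u-c_\sigma\|_E^2\big).\tag{2}$$
We call $u$ *$\delta$-good* if $F(u)\ge R^2-\delta^2$.

**Lemma 1 (reduction).** *The least energy with warp $u$ is $1-F(u)$, and the least energy with matching $\sigma$ is $1-\|c_\sigma\|_E^2$. The optimal warps are the fits of norm $R$. Moreover, $0<R\le1$ and $h(u)\le R\|u\|_E$. If $\sigma$ supports a $\delta$-good warp $u$, then*
$$\|u-c_\sigma\|_E\le\delta,\qquad \big|\|u\|_E-R\big|\le\delta,\qquad 2\big(h(u)-V(u)\big)\le\delta^2.\tag{3}$$

*Proof.* The energy equals $1-\|c_\sigma\|_E^2+\|u-c_\sigma\|_E^2$ and is nonnegative. Swapping two distinct targets changes $(x,y_\sigma)$, so $R>0$. Cauchy–Schwarz bounds $h$. The first inequality in (3) follows from (2), and the others from
$$R^2-F(u)=(R-\|u\|_E)^2+2\big(R\|u\|_E-V(u)\big).\qquad\square$$

### 4.3 The Structural Restrictions

The *spread* is the least $\Delta\ge1$ such that any two points of the same set are at least $1/\Delta$ apart. A kernel is *smooth* on a compact convex set $\Omega$ if it has a real Hilbert feature map $\Phi$ that is continuously differentiable near $\Omega$. Its matrix $K$ is the Gram matrix of the $\Phi(x_i)$. For any $K$ and $\lambda>0$, define the *compliance* $\kappa$ by
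$$\kappa^2=\frac1\lambda\max_{i\ne j}\frac{K_{ii}+K_{jj}-2K_{ij}}{|x_i-x_j|^2}.$$
The Gaussian kernel $e^{-|a-b|^2/2\beta^2}$ is smooth and has $\kappa^2\le1/(\lambda\beta^2)$.

**Theorem 2.** *The following guarantees hold for (1). Parts (a) and (b) assume finite spread. Operation counts are in exact arithmetic, with polynomially many operations per query.*

*(a) Fix a smooth kernel on $\Omega$, a stiffness $\lambda>0$ and $m\in(0,1]$. Suppose all $x_i\in\Omega$ and some optimal warp satisfies $|u^\star_i-u^\star_j|\ge m|x_i-x_j|$ for all $i,j$. Then $(n\Delta)^{\mathcal O(1)}$ queries find a global minimizer.*

*(b) If $K$ has rank $r$, then $(n\Delta)^{\mathcal O(r+1)}$ queries find a global minimizer for any $\lambda\ge0$. For a Gaussian kernel with fixed $\beta,\lambda>0$ and all $x_i$ in a fixed bounded set, $(n\Delta)^{\mathcal O(\log^2(n\Delta))}$ queries suffice.*

*(c) If $\kappa\le1/20$, then $\mathcal O(n^2\log(2/\varepsilon))$ queries reach energy within $\varepsilon\in(0,1]$ of the minimum. If the original inputs are rational, a global minimizer is found in time polynomial in their bit length.*

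## 5 Rotation Dominates Deformation

A velocity $g\in\mathbb C^n$ is *turning* at a configuration $u$ with distinct entries if
$$\Im\frac{g_i-g_j}{u_i-u_j}>0\qquad\text{for all }i\ne j.$$
Every pair then turns counterclockwise, possibly at its own speed and with changing length.

**Theorem 3.** *Let $u(s)$ be a closed, piecewise continuously differentiable motion whose one-sided velocities are turning. Suppose every difference $u_i-u_j$ winds once around the origin. Then some $n(n-1)$ or fewer matchings include one that supports $u(s)$ for every $s$.*

Rigid rotations already attain this bound [1].

### 5.1 Optimal-Matching Transitions

Assume for now that the targets are distinct. Following [1], define the phase of a supporting matching by
$$\Psi(\sigma,u)=\sum_{i<j}\operatorname{Arg}\frac{y_{\sigma(i)}-y_{\sigma(j)}}{u_i-u_j}.$$
No swap improves $\sigma$, so every quotient lies in the closed right half-plane.

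**Lemma 4 (transitions).** *Suppose $u$ has distinct entries and exactly two supporting matchings. They can be named $\sigma,\tau$ so that $\langle g,y_\tau-y_\sigma\rangle>0$ for every turning velocity $g$ at $u$, and $\Psi(\tau,u)-\Psi(\sigma,u)\ge\pi$.*

*Proof sketch.* Unless the transition is a swap, the reassigned targets form a simple polygon. The score difference is the circulation around it of $G\circ\nabla f$, where $G$ extends the velocity and $f$ is a convex dual potential. This field has nonnegative curl. Appendix A gives the full proof. $\square$

The vectors $y_\sigma$ are distinct points of a sphere, so no three are collinear. Triple ties thus lie in finitely many real subspaces of codimension two. Almost every translate of a Lipschitz path in $\mathbb C^n$ avoids them.

*Proof of Theorem 3.* Being covered by at most $n(n-1)$ matchings is preserved under limits. We may therefore perturb $y$ to have distinct entries and translate the motion slightly to avoid triple ties. By Lemma 4, every tie is isolated and increases the phase by at least $\pi$. Between ties, each term decreases by the angle through which its pair turns. The total decrease is $2\pi\binom n2$, and the phase returns to its initial value. Hence there are at most $n(n-1)$ ties. $\square$

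### 5.2 The Comparison Inequality

**Theorem 5.** *If $u$ has distinct entries and $\rho=\operatorname{Lip}_u(p)\le1/2$, then*
$$V(u+p)+V(u-p)\le V\big((1+\mathrm i\sqrt2\rho)u\big)+V\big((1-\mathrm i\sqrt2\rho)u\big)\le2(1+\rho^2)h(u).$$

*Proof.* By continuity, assume distinct targets and $0<\rho<1/2$. We first show that
$$V(z+g)+V(z+g')\le V(z)+V(z+g+g')\tag{4}$$
whenever $g,g'$ are both turning throughout the parallelogram $\{z+ag+bg':0\le a,b\le1\}$.

Translate the parallelogram by a small generic vector. For almost every $b$, the segment $0\le a\le1$ then has no triple tie and no tie at its ends. By Lemma 4, every transition along it increases $\langle g',y_\sigma\rangle$. Thus $\partial_bV(z+g+bg')\ge\partial_bV(z+bg')$. Integrating and removing the translation gives (4).

Now set $s=\sqrt2\rho$, $z=(1-\mathrm is)u$, $g=\mathrm isu+p$ and $g'=\mathrm isu-p$. Points of the parallelogram have the form $u+a\,\mathrm isu+bp$ with $|a|+|b|\le1$. Their difference quotients relative to $u$ lie within $s<1/\sqrt2$ of $1$, so they have arguments in $(-\pi/4,\pi/4)$. The quotients of $g$ and $g'$ lie within $s/\sqrt2$ of $\mathrm is$, so they have arguments in $[\pi/4,3\pi/4]$. Both velocities are turning, and (4) is the first inequality. The second follows from $\sqrt{1+2\rho^2}\le1+\rho^2$. $\square$

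**Corollary 6.** *Let $u$ have distinct entries, let $\sigma$ support it, and put $B(p)=V(u+p)-V(u)-\langle p,y_\sigma\rangle$. If $\operatorname{Lip}_u(p)\le1/2$, then*
$$0\le B(p)\le2\big(h(u)-V(u)\big)+2h(u)\operatorname{Lip}_u(p)^2.\tag{5}$$
*For any $p,g$ and any $\tau$ supporting $u+p$,*
$$\langle g,y_\tau-y_\sigma\rangle\le B(p+g).\tag{6}$$
*Finally, arbitrary matchings $\sigma,\tau$ satisfy*
$$\langle g,y_\tau-y_\sigma\rangle\le5R\operatorname{Lip}_x(g).\tag{7}$$

*Proof.* The function $B$ is convex and nonnegative. Theorem 5 bounds $B(p)+B(-p)$, which gives (5). Inequality (6) is the subgradient inequality at $p$. For (7), constant $g$ is trivial, so scale to $\operatorname{Lip}_x(g)=1/2$. The left side is at most
$$V(g)+V(-g)\le\tfrac12\sum_{\pm,\pm}V(\pm x\pm g)\le\tfrac52h(x)\le\tfrac52R.\qquad\square$$

## 6 Exact Alignment at Any Stiffness

### 6.1 Capturing the Optimal Matching

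Assignment problems can have arbitrarily close ties, even for well-separated points. Such ties cannot occur at an optimal warp.

**Theorem 7 (capture).** *For any $K$ and $\lambda\ge0$, let $u^\star=c_\sigma$ be an optimal warp. Assume finite spread and put $\varepsilon_0=1/(100n^3\Delta^7)$. Then $\sigma$ is the only matching that supports any $u$ with $\max_i|u_i-u^\star_i|\le\varepsilon_0$.*

*Proof.* We first separate the entries of $u^\star$. Let $\tau$ swap the partners of rows $i,j$, and let $b=|y_{\sigma(i)}-y_{\sigma(j)}|$. Since $\|c_\tau\|_E\le\|c_\sigma\|_E$,
$$\frac{|x_i-x_j|^2b^2}{n^2}=\big|[x,c_\sigma-c_\tau]\big|^2\le\|c_\sigma-c_\tau\|_E^2\le2\langle u^\star,y_\sigma-y_\tau\rangle\le\frac{2b}n|u_i^\star-u_j^\star|.$$
Thus $|u^\star_i-u^\star_j|\ge s:=1/(2n\Delta^3)$.

Now suppose some $\tau\ne\sigma$ supports $u=u^\star+p$. Choose a row $i$ where they differ. Let $g$ vanish outside this row, with $g_i$ of length $\varepsilon_0$ in the direction $y_{\tau(i)}-y_{\sigma(i)}$. Then $\operatorname{Lip}_{u^\star}(p+g)\le3\varepsilon_0/s\le1/2$. Also $h(u^\star)=V(u^\star)=R^2\le1$. By (5) and (6),
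$$\frac{\varepsilon_0}{n\Delta}\le\langle g,y_\tau-y_\sigma\rangle\le\frac{18\varepsilon_0^2}{s^2}.$$
This forces $\varepsilon_0\ge1/(72n^3\Delta^7)$, a contradiction. $\square$

It therefore suffices to query a list of configurations that contains one near $u^\star$, fit each returned matching, and keep the best.

*Proof of Theorem 2(b).* Suppose $K=K_0+K_1$, where both terms are positive semidefinite, $K_0$ has rank $r$, and $\operatorname{tr}K_1\le\lambda\varepsilon_0^2/4$. The optimal coefficients satisfy $\lambda\alpha^*K\alpha\le1$, so $K_1\alpha$ has Euclidean length at most $\varepsilon_0/2$.

The vector $u^\star-K_1\alpha$ lies in the span of $\mathbf 1$, $x$ and the columns of $K_0$. Its Euclidean length is at most $\sqrt n+1$. A grid of covering radius $\varepsilon_0/2$ for this ball has $(n\Delta)^{\mathcal O(r+1)}$ points. By Theorem 7, a query at one of them returns an optimal matching. Taking $K_1=0$ proves the first claim.

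For the Gaussian kernel, write
$$e^{-|a-b|^2/2\beta^2}=e^{-(|a|^2+|b|^2)/2\beta^2}\sum_{l\ge0}\frac{(a\cdot b)^l}{\beta^{2l}\,l!}.$$
The terms with $l\le N$ give a matrix $K_0$ of rank at most $(N+1)^2$. If all $|x_i|\le D$, the remainder has trace at most $ne^{D^2/\beta^2}2^{-N}$. Hence $N=\mathcal O(\log(n\Delta))$ suffices. $\square$

### 6.2 Alternation on the Stiff Modes

The dimension of the preceding grid grows with the required accuracy. We remove this growth by solving for most modes through alternation.

Let $\mathcal U=\mathcal S\oplus\mathcal D$ be an orthogonal decomposition for $[\cdot,\cdot]$, and let $P$ project onto $\mathcal D$. With the $\mathcal S$-component fixed, an *alternation step* queries a matching $\tau$ and replaces the $\mathcal D$-component by $Pc_\tau$.

**Lemma 8 (contraction).** *Suppose $\operatorname{Lip}_x(d)\le\gamma\|d\|_E$ on $\mathcal D$, where $0<\gamma\le1/10$. Let $u$ be $\delta$-good, with $0\le\delta\le R/1000$ and $|u_i-u_j|\ge8.1\gamma R|x_i-x_j|$ for all $i,j$. Let $\sigma$ support $u$ and let $\tau$ support $u+a+e$, where $a\in\mathcal S$ and $e\in\mathcal D$. Then*
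$$\|P(c_\tau-c_\sigma)\|_E\le\max\big\{\|a\|_E+\delta,\ \tfrac12\|e\|_E\big\}.$$

*Proof.* We show that the left side is at most any $t$ exceeding the right side. If $t\ge5\gamma R$, this follows from (7). Assume $t<5\gamma R$.

For every $p\in\mathcal U$, the inequalities $F(u+p)\le R^2\le F(u)+\delta^2$ and (3) give
$$2B(p)\le\delta^2+\|p\|_E^2+2\Re[p,u-c_\sigma]\le(\|p\|_E+\delta)^2.$$
For $p\in\mathcal D$ with $\|p\|_E\le8t$, we have $\operatorname{Lip}_u(p)\le\|p\|_E/(8.1R)<1/2$. Since $h(u)\le1.001R^2$, inequalities (3) and (5) give
$$B(p)\le\delta^2+\|p\|_E^2/32.$$
Take any $f\in\mathcal D$ of norm $2t$. By (6) and convexity,
$$\Re[f,c_\tau-c_\sigma]\le\tfrac12B(2a)+\tfrac12B(2e+2f)\le\tfrac14(2\|a\|_E+\delta)^2+\tfrac12\delta^2+t^2\le2t^2.$$
Maximizing over $f$ proves the claim. $\square$

*Proof of Theorem 2(a).* Write $q_{ij}(u)=(u_i-u_j)/(x_i-x_j)$. In the complexified feature space, define the secants
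$$\phi_{ij}=\frac{\Phi(x_i)-\Phi(x_j)}{x_i-x_j}.$$
Cauchy–Schwarz gives, for every warp $u$,
$$|q_{ij}(u)-q_{i'j'}(u)|\le\|\phi_{ij}-\phi_{i'j'}\|\,\|u\|_E/\sqrt\lambda.$$
All secants lie in the closed convex hull of $\{\zeta\,D\Phi(z)e:z\in\Omega,\ |\zeta|=|e|=1\}$. This set is compact and independent of the input.

Put $\gamma=m/10$. Greedily select a maximal family of pairs whose secants are more than $\gamma\sqrt\lambda$ apart; the distances are computed from $K$. Its size is bounded by a constant $r$. Let $\mathcal D$ consist of the warps whose quotients vanish on the selected pairs. Then $\operatorname{Lip}_x(d)\le\gamma\|d\|_E$ on $\mathcal D$, and $\mathcal S=\mathcal D^\perp$ has complex dimension at most $r$.

Set $\eta=\varepsilon_0/(2\sqrt n)$ and cover the unit ball of $\mathcal S$ by a grid of covering radius $\eta$. From each grid point, start with zero $\mathcal D$-component, perform $\lceil\log_2(1/\eta)\rceil$ alternation steps, and make one final query.

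Since $m\ge10\gamma R$, Lemma 8 applies at $u^\star$ with $\delta=0$. For the grid point nearest its $\mathcal S$-component, the error in $\mathcal D$ starts at most $1$ and halves until it is at most $\eta$. The last warp is thus within $\sqrt2\eta$ of $u^\star$ in energy norm, and within $\varepsilon_0$ in every entry. By Theorem 7, the final query returns an optimal matching. The total is $\mathcal O(\eta^{-2r}\log(1/\eta))$ queries. $\square$

## 7 The Search for Stiff Warps

Assume $\kappa\le1/20$. Take $\mathcal S=\mathbb Cx$, and write warps as $wx+d$ with $d\in\mathcal D$.

Represent $d\in\mathcal D$ as $w_0x+t\mathbf 1+K\alpha$ with least penalty. Cauchy–Schwarz gives $|q_{ij}(d)-w_0|\le\kappa\|d\|_E$. The average of the $q_{ij}(d)$ with weights $|x_i-x_j|^2$ is $(x,d)=0$. Hence $|w_0|\le\kappa\|d\|_E$ and
$$\operatorname{Lip}_x(d)\le\|d\|_E/10.$$
The fits average to zero, so (7) gives $\|Pc_\sigma\|_E\le R/2$. By (3), every $\delta$-good warp with $\delta\le R/1000$ satisfies
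$$\|d\|_E\le0.501R,\qquad0.864R\le|w|\le1.001R,\qquad\operatorname{Lip}_x(d)\le0.0501R.\tag{8}$$
Since $0.864-0.0501>0.81$, Lemma 8 applies at all these warps with $\gamma=1/10$.

**Lemma 9 (covering).** *If $\kappa\le1/20$, then for every $\delta>0$ the coefficients $w$ of the $\delta$-good warps lie in at most $n(n-1)$ discs of radius $1001\delta$.*

*Proof sketch.* By Lemma 8, good warps with separated angles can be joined into one turning motion. Their supporting matchings are distinct, so Theorem 3 bounds their number. Appendix B gives the full proof. $\square$

**Algorithm 1: Quadtree search with alternation**

1. Choose $\delta\in[2,4]$ and initialize a list with $(w,d)=(0,0)$.
2. While $2\delta^2\ge\varepsilon$:
   - Halve $\delta$.
   - Replace each $(w,d)$ by four pairs $(w',Pc_\tau)$, where $w'=w+\frac\delta2(\pm1\pm\mathrm i)$ and $\tau$ supports $w'x+d$.
   - Evaluate $F$ on the list. Discard entries more than $2\delta^2$ below the largest value.
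3. Return a matching that supports the best entry, together with its fit.

*Proof of Theorem 2(c).* Fix an optimal warp $w^\star x+d^\star$. We maintain an entry whose square, centered at $w$ with side $\delta$, contains $w^\star$, and for which $\|d-d^\star\|_E\le\delta$. This holds initially because $R\le1$. Lemma 8 transfers it to a child containing $w^\star$. By (2), this child has $F\ge R^2-2\delta^2$, so it survives. The output is therefore within $\varepsilon$ of optimal.

Every survivor is $2\delta$-good. Their coefficients lie on a grid of spacing $\delta$, so Lemma 9 bounds the list by $\mathcal O(n^2)$. There are $\mathcal O(\log(2/\varepsilon))$ rounds.

For rational inputs, choose the initial grid spacing to be rational in the original units. In those units, fitting is a rational linear map of polynomial bit length. Every stored $d$ is zero or a projected fit, so all numbers retain polynomial length. The least energies of all matchings have a common denominator of polynomial bit length. Choosing the energy tolerance below its reciprocal makes the output exact. $\square$

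## 8 Limits of Tractability

**Proposition 10.** *For rational inputs of polynomial spread, minimizing (1) is NP-hard (i) with $w=1$ prescribed and $\kappa\le\kappa_0$, for every fixed $\kappa_0>0$, and (ii) with $w$ free and no restriction on $K$ or $\lambda$.*

*Proof sketch.* Each vertex of a graph becomes two source points and two targets with tied matchings. A displacement mode for each edge rewards opposite choices at its ends, which encodes maximum cut. A distant pair of points pins the pose in (ii). Appendix C gives the full proof. $\square$

Algorithm 1 thus searches over $w$ although the problem at a fixed $w$ is hard. It needs alternation to succeed only near $w^\star$.

## 9 Conclusion

Optimizing over rotation makes a planar alignment well conditioned against all deformations. This yields an explicit capture radius for the optimal matching and global contraction on the stiff modes. Together they give the exact algorithms of Theorem 2.

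**Limitations.** We treat complete, equally weighted planar matching, with free scale and the same kernel in both coordinates. The exponent in Theorem 2(a) depends on the kernel, domain, stiffness and $m$, and may be large. That algorithm does not verify its assumption on the optimal warp. The threshold in Theorem 2(c) permits optimal warps with only about six percent strain. We have not optimized constants or run experiments.

**Open directions.** The main question is whether Gaussian kernels admit a bound polynomial in $n\Delta$ without the assumption on the optimal warp. The largest compliance for which Theorem 2(c) holds, and extensions to partial matching, are also left open.

# Appendices

## A Proof of the Transition Lemma

**Step 1: The cycle.** The two matchings differ by one cycle, since switching just one of several cycles would give a third supporting matching. Let its length be $L$.

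Strict complementarity [5] supplies dual prices with $a_i+b_j\ge u_i\cdot y_j$, where equality holds exactly on the pairs used by $\sigma$ or $\tau$. Put $\ell_i(z)=u_i\cdot z-a_i$. The rows that maximize $\ell_i(y_j)$ are exactly the partners of $j$ in these two matchings.

For a row $i$ of the cycle, $\ell_i$ is maximal along the segment $s_i=[y_{\sigma(i)},y_{\tau(i)}]$. If another row ties with it at an interior point, they tie at both ends. This is possible only for the two rows of a swap. Consequently no target lies in the interior of $s_i$. For $L\ge3$, the interiors are also pairwise disjoint, and the directed segments form a simple polygon $\Gamma$.

**Step 2: Circulation for $L\ge3$.** Name the matchings so that $\Gamma$ is counterclockwise. Let $g$ be turning. For large $M$, all quotients $(g_i-g_j)/(u_i-u_j)$ lie within $M$ of $\mathrm iM$. Thus $u_i\mapsto g_i-\mathrm iMu_i$ is $M$-Lipschitz.

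By Kirszbraun's theorem [7], this map has an $M$-Lipschitz extension to the plane. Add back $z\mapsto\mathrm iMz$ and mollify. We obtain smooth, uniformly Lipschitz maps $G_\epsilon$ with $G_\epsilon(u_i)\to g_i$ and
$$(DG_\epsilon\,e)\cdot(\mathrm ie)\ge0\qquad\text{for all }e\in\mathbb C.$$
The function $f_\epsilon=\epsilon\log\sum_ie^{\ell_i/\epsilon}$ is smooth and convex. At any point, let $e$ and $\mathrm ie$ be unit eigenvectors of its Hessian, with eigenvalues $\mu_1,\mu_2\ge0$. Then
$$\operatorname{curl}(G_\epsilon\circ\nabla f_\epsilon)=\mu_1(DG_\epsilon\,e)\cdot(\mathrm ie)+\mu_2\big(DG_\epsilon(\mathrm ie)\big)\cdot(-e)\ge0.$$
By Green's theorem, the circulation of this field around $\Gamma$ is nonnegative. On the interior of $s_i$, the field converges boundedly to $g_i$. Hence $\langle g,y_\tau-y_\sigma\rangle\ge0$. The turning velocities form an open set and this linear functional is nonzero, so the inequality is strict.

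**Step 3: Phase for $L\ge3$.** Move every $y_{\sigma(i)}$ linearly to $y_{\tau(i)}$. By Step 1 there are no collisions. Each quotient in $\Psi$ stays in the closed right half-plane, so the phase jump is the total angle turned by all pairs.

The braid lemma of [1] states that when the $L$ vertices of a simple counterclockwise polygon each slide to the next, their pairs turn through $\pi(L-1)$ in total. Each stationary target adds $2\pi$ if it is inside $\Gamma$ and zero otherwise. The jump is therefore at least $\pi$.

**Step 4: Swaps.** Let the rows be $i,j$. Since the matchings tie, we may name them so that $y_{\tau(i)}-y_{\sigma(i)}=\mathrm ic(u_i-u_j)$ with $c>0$. Then
$$n\langle g,y_\tau-y_\sigma\rangle=c|u_i-u_j|^2\,\Im\frac{g_i-g_j}{u_i-u_j}>0.$$
The phase term of this pair changes from $-\pi/2$ to $\pi/2$. Relative to any other target, the two points traverse one segment in opposite directions without meeting it, so their contributions cancel. The jump is $\pi$. $\square$

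## B Proof of the Covering Lemma

If $\delta>R/1000$, then (3) gives $|w|\le1001\delta$ and one disc suffices. Assume $\delta\le R/1000$, so that (8) holds.

**Two good warps.** Let $wx+d$ and $w'x+d'$ be $\delta$-good. Let $\vartheta\ge0$ be an angle through which one coefficient can be turned to the direction of the other. Put
$$a=|w-w'|,\qquad e=\|d-d'\|_E,\qquad b=\big||w|-|w'|\big|.$$
Lemma 8 and (3) give $e\le\max\{a+\delta,e/2\}+2\delta$, hence $e\le a+4\delta$. By (3) and (8),
$$1.728Rb\le\big||w|^2-|w'|^2\big|\le4R\delta+1.002Re,$$
so $b\le0.6e+3\delta$. Also $a\le b+1.001R\vartheta$. Together these give
$$e\le2.51R\vartheta+17.5\delta.$$
If $\vartheta\le40\delta/R$, it follows that $a\le120\delta$. If $\vartheta\ge40\delta/R$, it follows that $e\le3R\vartheta$ and $b\le2R\vartheta$.

**A turning motion.** Choose a maximal family of good warps whose angles are pairwise at least $40\delta/R$ apart on the circle. Discs of radius $120\delta$ about their coefficients cover all good coefficients. It remains to bound the size of the family, which we may assume is at least two.

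Order the family counterclockwise. Between consecutive members, with angular gap $\vartheta$, interpolate the argument of $w$, its modulus and $d$ linearly over unit time. The bounds (8) persist along this path. For any pair of rows, put $q=q_{ij}(d)$. Then
$$|q|\le0.0501R,\quad|\dot q|\le0.3R\vartheta,\quad|\dot w|\le3.001R\vartheta,\quad\Im(\bar w\dot w)\ge0.746R^2\vartheta.$$
Therefore
$$\Im\big(\overline{(w+q)}(\dot w+\dot q)\big)\ge(0.746-0.301-0.151-0.016)R^2\vartheta>0.$$
The resulting closed motion is turning. Every pair winds once, because $w$ does and $|q|<|w|$.

Distinct members are more than $2\delta$ apart, so by (3) no matching supports two of them. Theorem 3 bounds their number by $n(n-1)$. $\square$

## C Proof of the Hardness Results

We reduce from maximum cut in a simple graph on $N\ge2$ vertices, which is NP-hard [4]. We use unnormalized coordinates, multiply (1) by $n$, and write $\Lambda=n\lambda$. The two sets will have equal means and radii, so normalization preserves $w$. Here $|\cdot|$ is the Euclidean norm.

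**Prescribed rotation and scale.** For each vertex $j=1,\dots,N$, create sources $3j\pm1$ and targets $3j\pm\mathrm i$. Let $b_j$ equal $\pm1$ on these sources and zero elsewhere. Set
$$K=\sum_{\text{edges }jl}(b_j-b_l)(b_j-b_l)^\top,\qquad\Lambda\ge100N^5.$$
Then $K\mathbf 1=0$ and $K$ has operator norm at most $2N^2$.

For $w=1$, a matching with residual $z=y_\sigma-x$ has best translation zero and least energy $z^*(I+K/\Lambda)^{-1}z$. A matching within the gadgets has $z=\sum_j(\mathrm is_j-1)b_j$ for signs $s_j$, and $|z|^2=4N$. Expanding the inverse gives its energy as
$$4N-\frac{16\operatorname{cut}(s)}\Lambda+\xi,\qquad0\le\xi\le\frac{16N^5}{\Lambda^2}\le\frac1\Lambda.$$
Every other matching has $|z|^2\ge4N+3$ and energy above $4N+2$. Thus any matching with energy less than $15/\Lambda$ above the minimum encodes a maximum cut. A polynomially large $\Lambda$ also ensures $\kappa\le\kappa_0$. This proves (i).

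For a connected graph, every $x+\mathrm i\sum_j\xi_jb_j$ with real $\xi_j$ summing to zero is a warp. For small nonzero $\xi_j$, its supporting matching has $s_j=\operatorname{sign}\xi_j$. Enumerating supporting matchings would therefore require at least $2^N-2$ of them.

**Free pose.** Add a real point $A=CN^4\Lambda$ to both sets, where $C$ is a large absolute constant, and extend $K$ by zeros. The preceding solutions remain feasible with the same energies, the least of which is at most $4N$.

Consider any solution of energy at most $4N$. Its displacement satisfies $|K\alpha|\le1$, so each $wx_i+t$ is within $2\sqrt N+1$ of its partner. At least three gadget sources are matched to gadget targets. Hence $|w|=\mathcal O(N)$ and $|t|=\mathcal O(N^2)$. No gadget source can then reach $A$, so the two added points are matched and $|w-1|=\mathcal O(N^2/A)$.

Delete the added pair and replace $w$ by $1$. The energy increases by $\mathcal O(N^4/A)<1/\Lambda$. An optimal matching is consequently within $1/\Lambda$ of the prescribed-pose minimum and encodes a maximum cut. Both constructions have polynomial spread. $\square$
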